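# PAC Learnability from Short Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels of graph-structured data often come with explanations: short lists of edges, non-edges or motifs that force the label however the rest of the input is perturbed. The existing sample complexity bound for such data assumes a hypothesis class and a fixed explainer whose explanations never overlap. This work shows that the length of the explanations is enough by itself.

Suppose that the two labels are explained by at most $a$ and $b$ binary attributes, and let $d=\binom{a+b}{a}$. With no restriction on the classifier, the distribution or the explainer, the optimal sample complexity is $\Theta((d+\ln\frac1\delta)/\epsilon)$, whatever the size of the graphs. If an unknown fraction $\eta$ of the labels or explanations is wrong, error $\eta+\epsilon$ takes $\Theta((d+\ln\frac1\delta)/\epsilon^2)$ examples. A vote over random perturbations attains both bounds in time polynomial in the sample size. Explanations of logarithmic length therefore give polynomial-time learning.

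The sample bounds extend to arbitrary explanation languages, for which a single dimension characterizes learnability. The method also shows that every Boolean function of $N$ variables with certificate complexity $s$ has a formula of depth $O(s)$ and is exactly learnable from queries in time $\mathrm{poly}(2^s,N)$.

## 1. Introduction

Molecules, brain networks and social networks are commonly classified with graph neural networks. The need to justify these predictions has led to explainers, which select a small part of the input that accounts for the label (Ying et al., 2019; Luo et al., 2020). An explanation carries more information than a label, since it also labels every perturbation of the input that leaves the selected part intact. One therefore expects explained examples to make learning easier.

Zheng et al. (2024) began a PAC analysis of this expectation, building on the theory of transformation invariances of Shao et al. (2022). They fix a hypothesis class $\mathcal H$ and an explainer $\Psi$. Their Condition 1 requires that a graph containing the explanation of another graph has that same explanation, so that explanations partition the input space. Their rule, EA-ERM, looks up the test graph among the training explanations and falls back on empirical risk minimization (ERM) if nothing matches. They bound its sample complexity by a dimension of the pair $(\mathcal H,\Psi)$. They also show that training on perturbed graphs can hurt when these graphs are out of distribution.

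Their definition of explainability asks for small explanations, but the size does not enter their bound. This leaves a basic question open. Does the existence of short explanations make a task learnable, and at what cost? Two difficulties arise once Condition 1 is dropped and the explainer is unknown. The explanation of the test graph is hidden from the learner, and the test graph may contain none of the training explanations.

We answer the question up to constant factors for explanations that are sufficient in the sense of perturbation invariance, allowing an arbitrary fraction of exceptions. The contributions are as follows.

- To characterize learning from explanations, for every explanation language, by one dimension, with matching bounds for faithful and for noisy data. (Theorem 3.3)
- To determine the sample complexity of learning from short explanations, and to attain it with an efficient rule based on random perturbations. This is the main result. (Theorem 4.4)
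- To show that labels alone can require unboundedly many examples, and that lookup and plain augmentation can require $s^{\Omega(s)}$ examples where $O(4^s)$ suffice. (Examples 3.4 and 4.1)
- To find the exact error level at which invariance under uniformly random perturbations stops implying learnability. (Proposition 3.1)
- To prove that every classifier with explanations of length $s$ is a three-layer network of size $2^{O(s)}$, and that it can be recovered efficiently by queries when no explanations are supplied. (Theorems 5.1 and 5.2)

## 2. Preliminaries

This section sets up the learning problem. All data distributions are discrete, and all constants hidden in $O,\Omega,\Theta$ are absolute.

### 2.1 The Classification Problem

Let $\mathcal X$ be an input space. A classifier is any function $f:\mathcal X\to\{0,1\}$. We identify an explanation with its *region*, the set of all inputs in which it is present. For instance, if $\mathcal X$ is a set of graphs, the region of a motif consists of the graphs in $\mathcal X$ that contain it.

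**Definition 2.1 (Explanation Language).** An explanation language is a pair $\mathcal E=(\mathcal E_0,\mathcal E_1)$ of countable families of subsets of $\mathcal X$. An *explained example* is a triple $(x,y,E)$ with $y\in\{0,1\}$ and either $x\in E\in\mathcal E_y$ or $E=*$, which marks a missing explanation. The example is *faithful* to $f$ if $E\ne *$ and $f$ equals $y$ on all of $E$.

We call label 1 positive and label 0 negative.

**Definition 2.2 (Explained Task).** A task is a distribution $P$ on explained examples. We write $\mathrm{err}_P(h)=P(h(x)\neq y)$ and
$$\eta(P)=\inf_f P\big((x,y,E)\text{ is not faithful to }f\big),$$
where the infimum is over all classifiers. The task is *faithful* if this probability is zero for some $f$.

Thus $\eta$ accounts for wrong labels, wrong explanations and missing explanations together. The explainer is part of $P$, so it is unknown and may be randomized.

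### 2.2 Short Explanations

Let $I$ be a finite or countable dictionary of binary graph attributes. We identify a graph with its attribute vector and take $\mathcal X=\{0,1\}^I$. For graphs on a common vertex set, such as brain networks, the attributes can be edge indicators. An explanation is then a subgraph with prescribed edges and non-edges. For graphs without a common vertex set, the attributes can record which motifs occur, as in a molecular fingerprint.

A *literal* is a pair $(e,v)\in I\times\{0,1\}$, and its negation is $(e,1-v)$. We regard $x\in\mathcal X$ as the set of literals that it satisfies. A finite consistent set $T$ of literals has *length* $|T|$ and region $[T]=\{x:T\subseteq x\}$. We write $\overline T$ for the set of its negations. Then
$$[T]\cap[U]=\emptyset\iff T\cap\overline U\neq\emptyset .$$
We call $T$ *sufficient* for $f$ if $f$ is constant on $[T]$.

**Definition 2.3 (Short Explanations).** For $a,b\ge1$, the language $\mathcal E^{a,b}$ has the positive explanations $[T]$ with $|T|\le a$ and the negative explanations $[U]$ with $|U|\le b$.

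Explanations need not be minimal or unique. Only inputs in the support of the task are required to have them.

### 2.3 Explanation-Assisted Learning Rules

A learning rule receives $m$ independent explained examples from $P$ and outputs a classifier $h$. The rule may be randomized. The classifier sees only the test input, without its explanation.

**Definition 2.4 (Sample Complexity).** Let $m_{\mathrm F}(\epsilon,\delta;\mathcal E)$ be the least $m$ for which some rule achieves $\mathrm{err}_P(h)\le\epsilon$ with probability at least $1-\delta$ on every faithful task. Let $m_{\mathrm N}(\epsilon,\delta;\mathcal E)$ be the least $m$ for which some rule achieves $\mathrm{err}_P(h)\le\eta(P)+\epsilon$ with probability at least $1-\delta$ on every task.

Throughout, $\epsilon,\delta\in(0,1/100]$.

## 3. PAC Learnability of Explainable Tasks

In this section we characterize the languages that make learning possible. Explainers are usually validated on small or random perturbations only, so we first relate these weaker tests to sufficiency.

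**Proposition 3.1 (Perturbation Invariance and Sufficiency).** Let $I$ be finite and $s\ge1$.

1. Suppose that every $x\in\{0,1\}^I$ has a set $T(x)\subseteq x$ of at most $s$ literals such that changing at most $s$ attributes outside $T(x)$ never changes $f(x)$. Then every $T(x)$ is sufficient for $f$.
2. Consider the tasks in $\mathcal E^{s,s}$ for which some $f$ satisfies $\Pr_z(f(z)\ne y)\le\kappa$ for every example $(x,y,[T])$ in the support, where $z$ is uniform on $[T]$ and no explanation is missing. If $\kappa<2^{-s-1}$, all these tasks are faithful. If $\kappa\ge2^{-s-1}$, the number of examples needed to learn them to error $\epsilon$ tends to infinity with $|I|$.

The proof is in Appendix A.1. Part 1 uses Nisan's (1991) argument on minimal sensitive blocks.

**Definition 3.2 (Explanation Dimension).** The dimension $\dim(\mathcal E)$ is the supremum of the integers $k$ for which there are $A_1,\dots,A_k\in\mathcal E_1$ and $B_1,\dots,B_k\in\mathcal E_0$ with
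$$A_i\cap B_j\neq\emptyset\iff i=j .$$

An input in $A_i\cap B_i$ can be explained in either direction, and neither explanation says anything about the other $k-1$ such inputs. If both families equal the partition given by Condition 1, the dimension is the number of parts. This is the dimension of Zheng et al. for the unrestricted hypothesis class.

**Theorem 3.3 (Sample Complexity of an Explanation Language).** If $2\le d=\dim(\mathcal E)<\infty$, then
$$m_{\mathrm F}(\epsilon,\delta;\mathcal E)=\Theta\Big(\frac{d+\ln(1/\delta)}{\epsilon}\Big),\qquad m_{\mathrm N}(\epsilon,\delta;\mathcal E)=\Theta\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}\Big).$$
If $\dim(\mathcal E)=\infty$, both quantities are infinite.

The proof is in Appendix A.2. The rule behind the upper bounds first removes contradictory training examples. It then predicts 1 exactly when the test input has no negative explanation disjoint from all remaining positive ones. For short explanations this test is a hitting set problem, which Section 4 will avoid.

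Section 4 also shows that $\dim(\mathcal E^{s,s})\le\binom{2s}{s}$ for every dictionary. The following example shows that no such bound holds for rules that ignore the explanations.

**Example 3.4.** We use a variant of the monotone address function (Wegener, 1985). Take $2s-2$ address attributes and $N$ data attributes. To each set $R$ of $s-1$ address attributes, assign an unknown data attribute $j(R)$. An input whose address has ones exactly on $R$ receives the label $x_{j(R)}$.

Explain a positive input by its $s-1$ address ones and the literal $(j(R),1)$. Explain a negative input by its $s-1$ address zeros and $(j(R),0)$. Opposite explanations always contradict each other, so every distribution on these examples is a faithful task in $\mathcal E^{s,s}$.

As $j$ varies, the labelings shatter $\binom{2s-2}{s-1}\lfloor\log_2N\rfloor$ inputs. A rule that sees only labels therefore needs $\Omega(\binom{2s}{s}\log N/\epsilon)$ examples, even if it knows that short explanations exist. For an infinite dictionary no finite sample suffices.

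## 4. Efficient PAC Learning by Random Perturbation

The direct ways to use an explanation are to look it up at test time, or to add its region to the training set. Both are far from optimal when explanations overlap.

**Example 4.1.** On $s^2+1$ attributes, let
$$f(x)=x_0\oplus\bigwedge_{i=1}^s\bigvee_{j=1}^s x_{ij}.$$
Every input has a sufficient explanation of length $s+1$. It consists of $x_0$ together with either a zero row or a single one from each row. Let $P$ be uniform on the $2s^s$ inputs with exactly one 1 in each row, explained in this way.

No input in the support contains the explanation of another. With the unrestricted hypothesis class, EA-ERM may therefore predict 0 on every unseen input in the support. So may ERM on the fully augmented training set. Their error is then at least $1/4$ for all $m\le s^s/2$. Theorem 4.4 needs only $O(4^s)$ examples for constant accuracy.

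Our rule perturbs the lookup itself. Fix $a,b\ge1$ and put $d=\binom{a+b}{a}$.

**Definition 4.2 (Random Mask and Veto Probability).** Draw $p\in[0,1]$ with density $ap^{a-1}$. A *random mask* $Z$ then contains each literal independently with probability $p$. Let $\mathcal S$ be a finite family of sets of literals, and let $X$ be a set of literals. The mask *vetoes* $X$ if no member of $\mathcal S$ is contained in $X\cup Z$. The probability of a veto is denoted by $\sigma_{\mathcal S}(X)$.

For an input $x$, the mask hides a random set of attributes, namely those whose opposite value lies in $Z$. A veto means that the visible attributes still contradict every stored explanation. Enlarging $X$ or $\mathcal S$ can only remove vetoes.

**Lemma 4.3 (Masking Lemma).**

1. Let $x\in\mathcal X$ and $U\subseteq x$ with $|U|\le b$. If every member of $\mathcal S$ meets $\overline U$, then every mask disjoint from $\overline U$ vetoes $x$. Such masks have probability at least $1/d$, so $\sigma_{\mathcal S}(x)\ge1/d$.
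2. Any sets $T_1,\dots,T_t$ of at most $a$ literals satisfy
$$\sum_{i=1}^t\sigma_{\{T_j:\,j\ne i\}}(T_i)\le1, \tag{1}$$
$$\sum_{i=1}^t\sigma_{\{T_j:\,j<i\}}(T_i)\le1+\ln t. \tag{2}$$

The proof is in Appendix A.3. By Part 1, a negative input is vetoed whenever the mask happens to preserve its hidden explanation. By (1), at most $4d$ positive training examples have veto probability $1/(4d)$ or more when left out. Sampling masks separates these two levels without searching for any explanation.

> **Algorithm 1: Masked Vote**
>
> **Input:** explained examples, lengths $a,b$, number of masks $M$.
>
> 1. *Prune.* Discard the examples with missing explanations. Join a positive and a negative example if their regions intersect. Discard a minimum vertex cover of this bipartite graph.
> 2. Let $\mathcal S$ be the family of remaining positive explanations.
> 3. Draw $M$ independent random masks, restricted to the literals occurring in $\mathcal S$.
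>
> **Output:** the classifier that predicts 1 on $x$ if and only if fewer than $M/(2d)$ of the masks veto $x$.

**Theorem 4.4 (Optimal and Efficient Learning from Short Explanations).** Let $|I|\ge a+b$ and $d=\binom{a+b}{a}$. Then $\dim(\mathcal E^{a,b})=d$, and
$$m_{\mathrm F}(\epsilon,\delta;\mathcal E^{a,b})=\Theta\Big(\frac{d+\ln(1/\delta)}{\epsilon}\Big),\qquad m_{\mathrm N}(\epsilon,\delta;\mathcal E^{a,b})=\Theta\Big(\frac{d+\ln(1/\delta)}{\epsilon^2}\Big).$$
Algorithm 1 with $M=\lceil12d\ln(4/(\epsilon\delta))\rceil$ attains both bounds. Training and prediction take $\mathrm{poly}(d,1/\epsilon,\ln(1/\delta))$ operations, where comparing two attribute names or evaluating one attribute counts as one operation.

The proof is in Appendix A.4. The masks need not resemble the data, so there is no in-distribution requirement. On faithful tasks nothing is pruned, and the negative explanations need to exist but need not be supplied.

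For $a=b=s$ we have $d=\Theta(4^s/\sqrt s)$. With $N$ attributes and $s=\lceil\log_2N\rceil$, the rule runs in polynomial time for every distribution and every noise level. Labels alone are much weaker here too. Parities of $s$ attributes have explanations of length $s$, and learning them from labels has statistical query complexity $N^{\Omega(\log N)}$ (Blum et al., 1994).

Zheng et al. measure explainability by the expected size of an explanation. For that measure the cost is as follows.

**Corollary 4.5 (Expected Length).** Let $I$ be infinite, $s\ge2$ and $\delta=1/100$. Learning all faithful tasks whose explanations have expected length at most $s$ has sample complexity $2^{\Theta(s/\epsilon)}$.

The proof is in Appendix A.5.

## 5. Architectures for Explainable Classifiers

The output of Algorithm 1 is a three-layer network. Given masks $Z_1,\dots,Z_M$, it computes
$$h(x)=\mathbb 1\Big[\sum_{r=1}^M\ \bigvee_{S\in\mathcal S}\mathbb 1[S\setminus Z_r\subseteq x]\;>\;M-\frac M{2d}\Big]. \tag{3}$$
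Each summand is a copy of the lookup table from which some literals have been dropped. We now show that this architecture represents every explainable classifier exactly.

Let $|I|=N$ be finite. Call $f$ *$(a,b)$-explainable* if every positive input contains a sufficient set of at most $a$ literals, and every negative input contains one of at most $b$ literals. For $a=b=s$, this says that the certificate complexity of $f$ is at most $s$. Equivalently, $f$ has both a DNF and a CNF of width $s$.

**Theorem 5.1 (Explainable Classifiers Are Small Networks).** Let $f$ be $(a,b)$-explainable and $d=\binom{a+b}{a}$. Then $f$ has the form (3) with $|\mathcal S|=O(d\log d)$ and $M=O(d\,ab(a+b))$. Consequently, $f$ has a formula of depth $O(\log d)$ built from literals and binary AND and OR gates. If $f$ is monotone, the formula can be taken monotone.

The proof is in Appendix A.6. For $a=b=s$ the formula has depth $O(s)$ and size $2^{O(s)}$. The depth is optimal up to a constant factor, as counting shows already for functions of $s$ attributes. The classical simulation by a decision tree (Blum and Impagliazzo, 1987) gives depth $O(s^2)$. Decision trees, DNFs and CNFs cannot reach size $2^{O(s)}$, since each needs size $s^s$ for the function in Example 4.1.

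In practice, explanations are often computed by querying a trained model on perturbed inputs. Such access suffices here as well. A *membership query* returns $f(x)$ for a chosen $x$. An *equivalence query* confirms a proposed circuit or returns an input on which it is wrong.

**Theorem 5.2 (Learning without Supplied Explanations).** There is a randomized algorithm that, given $s$, $N$, $\delta$ and both kinds of queries to an $(s,s)$-explainable $f$, outputs a circuit equal to $f$ with probability at least $1-\delta$ in time $\mathrm{poly}(2^s,N,\ln(1/\delta))$.

The proof is in Appendix A.7. Equivalence queries can be replaced by random labeled examples if PAC accuracy is enough (Angluin, 1988). The proof combines Lemma 4.3 with Bshouty's (1995) monotone theory. His running time is polynomial in the DNF and CNF sizes, which can be $N^{\Omega(\log\log N)}$ for $s=\Theta(\log N)$. Theorem 5.2 gives polynomial time for this whole class.

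## 6. Additional Related Work

**Invariances and data augmentation.** Shao et al. (2022) characterize learning under a known group of transformations. A known invariance defines a partial concept class, for which the optimal rates are now settled (Zou, 2026). Tahmasebi et al. (2026) bound the number of group elements needed for augmentation. In our setting the invariances are revealed only through the examples. Example 3.4 shows that the VC dimension of the labelings does not govern this problem.

**Learning with explanations.** Explanations are a form of privileged information (Vapnik and Vashist, 2009; Bokov et al., 2026). Pukdee et al. (2023) treat them as constraints that shrink a hypothesis class. Dasgupta et al. (2018) study feature feedback, with bounds in terms of the number of components of the target. We know of no earlier tight bound in terms of explanation length alone.

**Robust learning.** Definition 3.2 is the robust shattering dimension of Montasser et al. (2019) for the class of all functions, with regions as perturbation sets. For general classes that dimension does not characterize robust learning (Montasser et al., 2022). In graph theory the same pattern is called a co-matching (Fabiański et al., 2019). The rule in Theorem 3.3 is a closure algorithm in the sense of Helmbold et al. (1990). Pruning by bipartite vertex cover appears in Gottlieb et al. (2014) and Yang et al. (2020).

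**Set pairs.** The identity $\dim(\mathcal E^{a,b})=\binom{a+b}{a}$ is the set-pair theorem of Bollobás (1965), and (1) extends its random-order proof (Katona, 1974). Accepting a set when a random enlargement almost always contains a stored set is the closure operation of Rossman (2014), who used it for circuit lower bounds. Lovett et al. (2020) approximate width-$s$ DNFs by $2^{O(s)}$ terms, at constant error under the uniform distribution. The point of Lemma 4.3 is that the set-pair bound survives when the second set of each pair is replaced by a test that can be sampled. This yields efficient, distribution-free and exact results.

## 7. Conclusion

Short sufficient explanations make any classifier learnable. The optimal sample size is governed by $\binom{a+b}{a}$, and a vote over random masks attains it efficiently, also under noise.

The results have three limits. First, our notion of sufficiency is invariance under perturbation, which differs from the mutual information criterion of Zheng et al., and we do not use a hypothesis class. Neither their theorem nor ours contains the other. Second, the bound is small only if both labels have short explanations. This fails for nonconstant isomorphism-invariant classifiers over the edge indicators of large graphs, so such tasks call for motif attributes or for Theorem 3.3 with a restricted input space. Third, the cost of evaluating a motif attribute is not included in our running times.

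## Appendix A. Proofs

We use three standard facts.

**(F1)** Learning all labelings of $k\ge2$ points takes $\Omega((k+\ln\frac1\delta)/\epsilon)$ examples in the realizable case and $\Omega((k+\ln\frac1\delta)/\epsilon^2)$ in the agnostic case (Ehrenfeucht et al., 1989; Anthony and Bartlett, 1999, Chapter 5).

**(F2)** Take $m$ independent draws and a class of events of VC dimension at most $d$. With probability at least $1-\delta$, all empirical frequencies are within $O(\sqrt{(d+\ln(1/\delta))/m})$ of the true probabilities (Talagrand, 1994).

**(F3)** Consider $M$ independent trials with success probability $q$. If $q<1/(4d)$, there are fewer than $M/(2d)$ successes. If $q\ge1/d$, there are at least $M/(2d)$. By the Chernoff bounds, each statement fails with probability at most $e^{-M/(12d)}$.

We also note that a task without missing explanations is faithful whenever its positive regions are disjoint from its negative regions. One takes $f$ to be the indicator of the union of the positive regions.

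### A.1 Proof of Proposition 3.1

*Part 1.* Suppose that $T(x)$ is not sufficient. Choose an inclusion-minimal set $J$ of attributes outside $T(x)$ whose flip changes $f$, and let $x'$ be the flipped input. By minimality, flipping any single $e\in J$ in $x'$ changes $f(x')$. So $T(x')$ mentions every attribute of $J$, and $|J|\le s$. This contradicts the assumption on $T(x)$.

*Part 2.* Suppose that a positive region $[T]$ and a negative region $[U]$ in the support intersect. The intersection occupies at least a $2^{-s}$ fraction of each. On at least half of it, $f$ disagrees with one of the two labels. Hence $\kappa\ge2^{-s-1}$, which proves the first claim.

For the second claim, let $T$ and $U$ have length $s$ and use disjoint attributes. Let $x_0$ be one further attribute, and let $w$ be the vector of the remaining ones. For an arbitrary Boolean function $g$, set $f=1$ on $[T]\setminus[U]$, $f=0$ on $[U]\setminus[T]$, and $f=x_0\oplus g(w)$ on $[T]\cap[U]$. Both explanations then have error exactly $2^{-s-1}$.

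Support the task on the inputs of $[T]\cap[U]$ with $x_0=0$, labeled by $f$. Explain positives by $T$ and negatives by $U$. The explanation is a function of the label, so the rule must learn an arbitrary labeling of $2^{|I|-2s-1}$ points. Now apply (F1). ∎

### A.2 Proof of Theorem 3.3

**Lower bounds.** Take $(A_i,B_i)_{i\le k}$ as in Definition 3.2 and choose $x_i\in A_i\cap B_i$. These points are distinct. Given any distribution on $\{x_1,\dots,x_k\}\times\{0,1\}$, explain $(x_i,1)$ by $A_i$ and $(x_i,0)$ by $B_i$. An ordinary learner can add these explanations by itself.

For a labeling $g$ of the points, let $f$ be the indicator of $\bigcup_{g(x_i)=1}A_i$. Every example with $y=g(x)$ is faithful to $f$. So realizable distributions give faithful tasks, and in general $\eta(P)\le\min_g\mathrm{err}_P(g)$. The lower bounds follow from (F1), including the case of infinite dimension.

**Upper bounds.** We prove them in a form that also covers Algorithm 1. For a family $\mathcal S\subseteq\mathcal E_y$, let $\mathcal S^\perp$ consist of the members of $\mathcal E_{1-y}$ that are disjoint from every member of $\mathcal S$.

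A *cover rule of order $D$* assigns a set $c(\mathcal S)\subseteq\mathcal X$ to each finite $\mathcal S\subseteq\mathcal E_1$, subject to three conditions:

- **(C1)** If $\mathcal S\subseteq\mathcal S'$, then $c(\mathcal S)\subseteq c(\mathcal S')$.
- **(C2)** The set $c(\mathcal S)$ is disjoint from every member of $\mathcal S^\perp$.
- **(C3)** For any $A_1,\dots,A_t\in\mathcal E_1$, at most $D$ indices $i$ satisfy $A_i\not\subseteq c(\{A_j:j\ne i\})$.

**Lemma A.1.** Fix a cover rule of order $D$, a task $P$ and a family $\mathcal A\subseteq\mathcal E_1$. Among the first $t$ examples, collect the positive explanations that lie in $\mathcal A$ into a family $\mathcal S_t$. Put
$$u_t=P\big(y=1,\ E\in\mathcal A,\ E\not\subseteq c(\mathcal S_t)\big).$$
With probability at least $1-\delta$, we have $u_m\le8(D+\ln(1/\delta))/m$.

*Proof.* We use the forward and backward martingale method of Aden-Ali et al. (2023). Let $\xi_t$ indicate that example $t$ is positive and that its explanation lies in $\mathcal A$ and is not contained in $c(\mathcal S_{t-1})$. All sums below are over $m/2<t\le m$. There are at least $m/2$ terms, and $\sum 1/t\le1$.

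Condition on the multiset of the first $t$ examples and on all later examples. This determines $\xi_{t+1},\dots,\xi_m$. By exchangeability and (C3), $\xi_t=1$ has conditional probability at most $D/t$. Removing the factors one at a time, starting from the smallest $t$, gives
$$\mathbb E\,e^{\sum\xi_t}\le\prod\big(1+(e-1)D/t\big)\le e^{2D}.$$

Given the first $t-1$ examples, $\xi_t$ has mean $u_{t-1}$. So $e^{-\xi_t}$ has conditional mean at most $e^{-u_{t-1}/2}$, and
$$\mathbb E\,e^{\sum(u_{t-1}/2-\xi_t)}\le1 .$$

By Cauchy–Schwarz, $\mathbb E\,e^{\sum u_{t-1}/4}\le e^D$. By (C1), $u_{t-1}\ge u_m$, so $\mathbb E\,e^{mu_m/8}\le e^D$. Markov's inequality finishes the proof. ∎

**Lemma A.2.** Let $\dim(\mathcal E)=d\ge1$, and let $c$ be a cover rule of order $D\le4d$. Prune the sample as in Algorithm 1, and let $\mathcal S$ be the remaining positive explanations. Call a test example *settled* if $y=1$ and $x\in c(\mathcal S)$, or if $y=0$ and $E\in\mathcal S^\perp$. Put $\rho=(d+\ln(1/\delta))/m$ and assume $\rho\le1/2$.

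With probability at least $1-\delta$, the unsettled examples have probability $O(\rho)$ if the task is faithful, and at most $\eta(P)+O(\sqrt\rho)$ in general.

*Proof.* On a faithful task nothing is pruned, and almost every negative test example is settled. Lemma A.1 with $\mathcal A=\mathcal E_1$ handles the positive ones.

For a general task, let $\mathcal B$ be the remaining negative explanations and let $\mathcal A=\mathcal B^\perp$. An unsettled example falls in one of the events
$$F_1=\{y=1,\ E\notin\mathcal A\},\qquad F_0=\{y=0,\ E\notin\mathcal S^\perp\},\qquad F_2=\{y=1,\ E\in\mathcal A,\ E\not\subseteq c(\mathcal S)\}.$$
Missing explanations fall in $F_1$ or $F_0$. We allow each of the following steps failure probability $\delta/3$.

*Step 1: the discarded fraction.* For any $f$, two examples faithful to $f$ are never joined. So the fraction $\hat\eta$ of discarded examples is at most the fraction that are unfaithful to $f$. Fix $f$ within $1/\sqrt m$ of the infimum defining $\eta(P)$. Hoeffding's inequality gives $\hat\eta\le\eta(P)+O(\sqrt\rho)$.

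*Step 2: the events $F_0$ and $F_1$.* No two retained examples are joined. Every member of a minimum vertex cover has a retained neighbor. Hence a training example is discarded if and only if it lies in $F_0\cup F_1$.

The class $\{\mathcal C^\perp:\mathcal C\subseteq\mathcal E_0\}$ has VC dimension at most $d$ on $\mathcal E_1$. Indeed, suppose that it shatters $A_1,\dots,A_k$. For each $i$, some $\mathcal C^\perp$ contains all of them except $A_i$. Some $B_i\in\mathcal C$ then meets $A_i$ and no other $A_j$, which gives $k\le d$. The same holds with the labels exchanged. By (F2),
$$P(F_0)+P(F_1)\le\hat\eta+O(\sqrt\rho).$$

*Step 3: the event $F_2$.* Choose a minimal subfamily $\{B_1,\dots,B_k\}\subseteq\mathcal B$ with $\{B_1,\dots,B_k\}^\perp=\mathcal A$. By minimality, for each $i$ some $A_i\in\mathcal E_1$ meets $B_i$ and no other $B_j$. So $k\le d$, and $\mathcal A$ is determined by at most $d$ negative training examples.

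There are at most $(em/d)^d$ index sets $K$ of size at most $d$. For each $K$, condition on the examples it indexes, and let $\mathcal A_K=\mathcal B_K^\perp$, where $\mathcal B_K$ consists of their negative explanations. Apply Lemma A.1 to $\mathcal A_K$ and the other $m-|K|\ge m/2$ examples, and take a union bound over $K$.

For the set $K$ that indexes $B_1,\dots,B_k$, we have $\mathcal A_K=\mathcal A$. By Step 2, the positive training explanations in $\mathcal A$ are exactly $\mathcal S$. Therefore
$$P(F_2)\le\frac{16\big(D+d\ln(em/d)+\ln(3/\delta)\big)}{m}=O(\sqrt\rho).$$
Adding the three bounds proves the lemma. ∎

To finish the proof of Theorem 3.3, let $c(\mathcal S)$ be the complement of the union of the members of $\mathcal S^\perp$. Conditions (C1) and (C2) are immediate. If $A_i\not\subseteq c(\{A_j:j\ne i\})$, then some $B_i\in\mathcal E_0$ meets $A_i$ and no other $A_j$. So (C3) holds with $D=d$. The indicator of $c(\mathcal S)$ is correct on every settled example, and Lemma A.2 gives both upper bounds. ∎

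### A.3 Proof of Lemma 4.3

*Part 1.* Since $U\subseteq x$, the input $x$ is disjoint from $\overline U$. If $Z$ is also disjoint from $\overline U$, then $x\cup Z$ contains no member of $\mathcal S$. This happens with probability at least
$$\int_0^1ap^{a-1}(1-p)^b\,dp=\frac{a!\,b!}{(a+b)!}=\frac1d .$$

*Part 2.* Pad each $T_i$ with its own dummy elements to obtain a set $T_i^+$ of size exactly $a$. Give every literal and every dummy an independent arrival time, uniform on $[0,1]$. Let $\tau_i$ be the last arrival time in $T_i^+$, so that $\Pr(\tau_i\le p)=p^a$. Let $Z_p$ be the set of literals that have arrived by time $p$.

For an index set $J$ not containing $i$, consider the event
$$V_{i,J}(p)=\{\text{no }T_j\text{ with }j\in J\text{ is contained in }T_i\cup Z_p\},$$
and let $q_{i,J}(p)$ be its probability. By Definition 4.2,
$$\sigma_{\{T_j:\,j\in J\}}(T_i)=\int_0^1ap^{a-1}q_{i,J}(p)\,dp. \tag{4}$$
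The events $V_{i,J}(p)$ depend only on arrival times outside $T_i^+$, so they are independent of $\tau_i$. Moreover, $V_{i,J}(p)$ implies $\tau_j>p$ for all $j\in J$.

Take $J=\{j:j\ne i\}$ and condition on $\tau_i=p$. By (4), the $i$th term of (1) is at most $\Pr(\tau_i<\tau_j\text{ for all }j\neq i)$. These events are disjoint for different $i$, which proves (1).

Now take $J_i=\{j:j<i\}$ and fix $p$. The events $\{\tau_i\le p\text{ and }\tau_j>p\text{ for all }j<i\}$ are disjoint, and the $i$th has probability at least $p^aq_{i,J_i}(p)$. Since also $q_{i,J_i}\le1$,
$$\sum_{i=1}^tp^aq_{i,J_i}(p)\le\min\{1,tp^a\}.$$
Multiply by $a/p$, integrate, and substitute $u=p^a$. By (4), the left side of (2) is at most $\int_0^1\min\{1,tu\}\,du/u=1+\ln t$. ∎

### A.4 Proof of Theorem 4.4

**The dimension.** Let $([T_i],[U_i])_{i\le k}$ satisfy Definition 3.2, and choose an input $x_i\supseteq T_i\cup U_i$. Every $T_j$ with $j\ne i$ meets $\overline{U_i}$. By Part 1 of Lemma 4.3,
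$$\sigma_{\{T_j:j\ne i\}}(T_i)\ge\sigma_{\{T_j:j\ne i\}}(x_i)\ge1/d .$$
So $k\le d$ by (1).

Conversely, fix $a+b$ attributes. For each $a$-subset $R$ of them, let $T_R$ set the attributes in $R$ to 1, and let $U_R$ set the other $b$ attributes to 0. Then $[T_R]$ meets $[U_{R'}]$ if and only if $R=R'$. Hence the dimension is $d$, and Theorem 3.3 gives the sample complexities.

**The error of Algorithm 1.** Define $c(\mathcal S)=\{x:\sigma_{\mathcal S}(x)<1/(4d)\}$. Condition (C1) is clear, and (C2) follows from Part 1 of Lemma 4.3. If some $x\in[T_i]$ lies outside $c(\{T_j:j\ne i\})$, then the $i$th term of (1) is at least $1/(4d)$. So (C3) holds with $D=4d$.

Apply Lemma A.2 with confidence parameter $\delta/2$. At the stated sample sizes, the unsettled examples have probability at most $\epsilon/2$ on a faithful task and at most $\eta(P)+\epsilon/2$ in general.

Now fix the training set. A settled positive example has $\sigma_{\mathcal S}(x)<1/(4d)$, and a settled negative example has $\sigma_{\mathcal S}(x)\ge1/d$. By (F3), each is misclassified with probability at most $\epsilon\delta/4$ over the masks. By Markov's inequality, the misclassified settled examples have mass at most $\epsilon/2$, except with probability $\delta/2$. This proves both guarantees.

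**The running time.** The bipartite graph is built in $O(m^2ab)$ operations. A minimum vertex cover is obtained from a maximum matching by Kőnig's theorem. To draw a mask, randomly order the at most $ma$ stored literals together with $a$ dummies, and take the literals that precede the last dummy. A prediction costs $O(Mma)$ operations. Since $a+b\le d$, all these costs are polynomial as claimed. ∎

### A.5 Proof of Corollary 4.5

For the upper bound, let $L=\lceil2s/\epsilon\rceil$ and treat explanations longer than $L$ as missing. By Markov's inequality, the resulting task in $\mathcal E^{L,L}$ has $\eta\le\epsilon/2$. By Theorem 4.4, $O(4^L/\epsilon^2)=2^{O(s/\epsilon)}$ examples suffice.

For the lower bound, let $L=\lfloor(s-1)/(8\epsilon)\rfloor$ and $k=\binom{2L}{L}$. Take the $k$ pairs $(T_R,U_R)$ of Appendix A.4 with $a=b=L$. Add the literal $(e,1)$ to all these explanations, where $e$ is a new attribute. Choose one input in each $[T_R]\cap[U_R]$, give it mass $8\epsilon/k$ and an independent uniform label, and explain it accordingly. Put the remaining mass on one negative input explained by $\{(e,0)\}$. The task is faithful, and its expected explanation length is $1+8\epsilon L\le s$.

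With $m\le k/2$ examples, at least half of the $k$ inputs are unseen, and their labels are independent of the sample. The error on the $k$ inputs thus has mean at least $2\epsilon$ and never exceeds $8\epsilon$. So it exceeds $\epsilon$ with probability at least $1/7$, and the same holds for some fixed labeling. Hence more than $k/2=2^{\Omega(s/\epsilon)}$ examples are needed. ∎

### A.6 Proof of Theorem 5.1

An $(a,b)$-explainable function has a decision tree of depth at most $ab$ (Blum and Impagliazzo, 1987). So $f$ depends on at most $2^{ab}$ attributes, and we discard the others. Let $\mathcal T$ be the family of sufficient sets for label 1 of length at most $a$. Let $\mathcal U$ be the family of sufficient sets for label 0 of length at most $b$. Then
$$K=|\mathcal T|+|\mathcal U|\le2(2^{ab+1}+1)^{a+b}.$$
If $f$ is monotone, keep in $\mathcal T$ only the sets whose literals all have value 1. Every positive input still contains one of them.

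Start with $\mathcal S=\emptyset$. While some $T\in\mathcal T$ has $\sigma_{\mathcal S}(T)\ge1/(4d)$, add it to $\mathcal S$. By (2), the number $t$ of additions satisfies
$$t\le4d(1+\ln t). \tag{5}$$
So the process stops with $|\mathcal S|=O(d\log d)$.

Draw $M=\lfloor12d\ln K\rfloor+1$ masks. By (F3) and a union bound, some outcome has both of the following properties:

- Every $T\in\mathcal T$ is vetoed by fewer than $M/(2d)$ masks.
- For every $U\in\mathcal U$, at least $M/(2d)$ masks are disjoint from $\overline U$.

A positive input $x$ contains some $T\in\mathcal T$. Every mask that vetoes $x$ also vetoes $T$, so (3) gives $h(x)=1$. A negative input $x$ contains some $U\in\mathcal U$. Every member of $\mathcal S$ meets $\overline U$, so Part 1 of Lemma 4.3 gives $h(x)=0$. Thus $h=f$.

Each summand of (3) has a formula of depth $O(\log(a|\mathcal S|+2))$. A threshold of $M$ bits has a monotone formula of depth $O(\log M)$ (Ajtai et al., 1983). Since $a+b\le d$, the total depth is $O(\log d)$. In the monotone case no negated attribute occurs. ∎

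### A.7 Proof of Theorem 5.2

Let $a=b=s$ and $d=\binom{2s}{s}$. Draw a list $\mathcal Z$ of $\lceil2^s(s\ln(2N+1)+\ln(2/\delta))\rceil$ uniform inputs. There are at most $(2N+1)^s$ consistent sets of at most $s$ literals. With probability at least $1-\delta/2$, each of them is contained in some $z\in\mathcal Z$. Assume that this holds.

**The hypotheses.** Let $t_0=O(d\log d)$ be the largest integer satisfying (5), and let $Q=|\mathcal Z|(t_0+1)$. For each $z\in\mathcal Z$, keep a family $\mathcal S_z$, initially empty, and a network $h_z$ of the form (3) built on it. At the start, and whenever $\mathcal S_z$ changes, build $h_z$ with $M=\lceil12d(N+\ln(2Q/\delta))\rceil$ fresh masks.

Call $h_z$ *accurate* if, for all inputs $x$,
$$\sigma_{\mathcal S_z}(x)<\tfrac1{4d}\ \Rightarrow\ h_z(x)=1,\qquad\sigma_{\mathcal S_z}(x)\ge\tfrac1d\ \Rightarrow\ h_z(x)=0 .$$
By (F3) and a union bound over the $2^N$ inputs, the first $Q$ networks built are all accurate with probability at least $1-\delta/2$. Assume this as well. The algorithm aborts if it needs more than $Q$ networks or receives a negative counterexample. We show that neither happens.

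**The update.** Submit $h=\bigwedge_{z\in\mathcal Z}h_z$ as an equivalence query. Given a positive counterexample $x$, choose $z$ with $h_z(x)=0$ and set $x'=x$. While $x'$ differs from $z$ in an attribute whose flip keeps $f(x')=1$, flip that attribute. This takes $O(N^2)$ membership queries. Add $T=x'\setminus z$ to $\mathcal S_z$.

**All counterexamples are positive.** Let $x$ be negative, with a sufficient set $U\subseteq x$ of length at most $s$. Choose $z\in\mathcal Z$ containing $U$. Each $T\in\mathcal S_z$ equals $x'\setminus z$ for some positive $x'$. Since $x'\notin[U]$, the input $x'$ contains a literal of $\overline U$. This literal is not in $z$, so it is in $T$. By Part 1 of Lemma 4.3, $\sigma_{\mathcal S_z}(x)\ge1/d$. Hence $h_z(x)=0$ and $h(x)=0$.

**There are few updates.** When the flipping stops, flipping any attribute of $T$ changes $f(x')$. Every sufficient subset of $x'$ must therefore contain $T$, so $|T|\le s$. Also $T\subseteq x$. Since $h_z(x)=0$ and $h_z$ is accurate, before the update we have
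$$\sigma_{\mathcal S_z}(T)\ge\sigma_{\mathcal S_z}(x)\ge1/(4d).$$
By (2), each $\mathcal S_z$ is updated at most $t_0$ times. So at most $Q$ networks are built, and the algorithm stops with $h=f$. The quantities $|\mathcal Z|$, $t_0$ and $M$ are polynomial in $2^s$, $N$ and $\ln(1/\delta)$, which gives the running time. ∎
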